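# A SHORT PROOF OF SECOND ORDER SUFFICIENT CONDITIONS FOR SEMILINEAR ELLIPTIC CONTROL PROBLEMS WITH FINITELY MANY STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Casas and Mateos on the control of monotone semilinear elliptic equations, with smooth nonlinearities, control bounds, and finitely many state constraints. Let an admissible control satisfy the first order conditions. Assume that the second derivative of the Lagrangian is positive on the nonzero critical directions, and that the second derivative of the Hamiltonian in the control is uniformly positive where the first one is small. Then the cost has quadratic growth in $L^2$ over the admissible controls of an $L^\infty$ neighborhood. This follows from one penalized inequality, which also gives coercivity on an extended critical cone. Conversely, under a regularity assumption on the constraints, this coercivity implies both hypotheses, the pointwise one on the set where the two control bounds differ.

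**Key words.** sufficient optimality conditions, semilinear elliptic equations, state constraints, Legendre forms

**AMS subject classifications.** 49K20, 35J25

## 1. Introduction

The aim of this paper is to simplify the proofs of the two main results of Casas and Mateos [4], under their assumptions (A1)–(A3), recalled below. Both concern an admissible control that satisfies the first order conditions and the constraint regularity assumption (4.6). Their Theorem 4.3 derives local quadratic growth from two hypotheses: positivity of the second derivative $Q$ of the Lagrangian on the critical cone, and uniform positivity of $\partial^2H/\partial u^2$ where $|\partial H/\partial u|$ is small, $H$ being the Hamiltonian. Their Theorem 4.4 states that these hypotheses are equivalent to the coercivity of $Q$ on an extended cone, the condition used by Casas and Tröltzsch [5].

The proof of sufficiency in [4] is an argument by contradiction in five steps. It relies on the $C^2$ differentiability of the control-to-state map and on a continuity estimate for the second derivative of the Lagrangian. The equivalence takes two more arguments by contradiction, the sufficiency result of [5], and Pontryagin's principle for a perturbed problem. Related arguments are found in [3] for pointwise state constraints and in Osmolovskii [11] for ordinary differential equations.

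Short proofs are known in abstract settings; see Bonnans and Zidani [2], Casas and Tröltzsch [6], Christof and Wachsmuth [7], and Wachsmuth [16]. To work with the critical cone itself, they require $Q$ to be a Legendre form, or at least weakly lower semicontinuous. They do not apply here as they stand, because $\partial^2H/\partial u^2$ may be negative where a control bound is strongly active.

We add to $Q$ a multiple of a convex penalty $P$ that measures how far a direction is from being critical. The penalty restores weak lower semicontinuity, and it is negligible along admissible controls close to the reference one. A single compactness argument shows that $Q+cP$ is coercive on the whole tangent cone to the control bounds. Quadratic growth and coercivity on the extended cone then follow by direct estimates. The expansion of the Lagrangian is also proved directly, with one fixed adjoint state. We use no implicit function theorem, no second derivative of the state, and no comparison of second derivatives at different controls. From elliptic theory we take only the solvability of the state equation and the classical $W^{1,r}$ estimate for linear equations.

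The ingredients have precedents. Lemma 4.1 is a version for cones of the lemma of Finsler [8] and Hestenes [9] on pairs of quadratic forms. Identity (3.6) is an increment formula of the classical type found in Rozonoer [12]; see [1], [15] for elliptic problems. Two devices come from [4] itself: bounding $h^2$ by $\|h\|_\infty|h|$ to exploit the first order term, and testing with corrected, concentrating directions. Our contribution is the choice of $P$ and the resulting shorter argument.

Section 2 describes the problem, and section 3 contains the expansion. Section 4 proves the sufficient condition in full, without (4.6), and then the equivalence. One implication of [4, Theorem 4.4] needs a correction when the control bounds coincide on a set of positive measure; see Remark 4.4.

## 2. The control problem

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with $C^1$ boundary $\Gamma$, and fix $p>N$. (Connectedness and $N\ge2$ are implicit in [4].) The operator $A$ is the one associated with the form

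$$a(y,\phi)=\int_\Omega\Big(\sum_{i,j=1}^Na_{ij}\,\partial_{x_i}y\,\partial_{x_j}\phi+a_0y\phi\Big)dx,$$

where the $a_{ij}\in C(\bar\Omega)$ are uniformly elliptic, $0\le a_0\in L^{Np/(N+p)}(\Omega)$, and $a_0\not\equiv0$. In particular, $a(\phi,\phi)>0$ for every nonzero $\phi\in H^1(\Omega)$.

Given $g\in L^{p(1-1/N)}(\Gamma)$ and $u_a\le u_b$ in $L^\infty(\Omega)$, we consider

$$\text{(P)}\quad\begin{cases}\text{Minimize } J(u)=\displaystyle\int_\Omega L(x,y_u,u)\,dx,\\ u_a\le u\le u_b\ \text{ a.e. in }\Omega,\\ F_j(y_u)=0\ \text{ for }1\le j\le n_e,\\ F_j(y_u)\le0\ \text{ for }n_e<j\le n_e+n_i,\end{cases}$$

where $y_u\in W^{1,p}(\Omega)\subset C(\bar\Omega)$ is the variational solution of

$$Ay_u=f(x,y_u,u)\ \text{ in }\Omega,\qquad\partial_{n_A}y_u=g\ \text{ on }\Gamma.\tag{2.1}$$

A control satisfying all the constraints is called admissible. The functions $f$ and $L$ are measurable in $x$ and of class $C^2$ in $(y,u)$, and subscripts denote their partial derivatives. The following assumptions are in force throughout.

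**(A1)** $f(\cdot,0,0)\in L^{Np/(N+p)}(\Omega)$ and $f_y\le0$. On bounded sets of $(y,u)$, and uniformly in $x$, the first and second derivatives of $f$ are bounded and the second derivatives are uniformly continuous.

**(A2)** $L(\cdot,0,0)\in L^1(\Omega)$. On bounded sets of $(y,u)$, $|L_y|$ is dominated by a function in $L^{Np/(N+p)}(\Omega)$ and $|L_u|$ by a function in $L^2(\Omega)$. On such sets the second derivatives of $L$ are bounded and uniformly continuous, uniformly in $x$.

**(A3)** Each $F_j$ is $C^1$ on $W^{1,s}(\Omega)$ and $C^2$ on $W^{1,q}(\Omega)$, where $1\le s<\frac N{N-1}$, $\max\{s,\frac{2N}{N+2}\}\le q<\frac{2N}{N-2}$, and $q\le p$. The upper bound $\frac{2N}{N-2}$ is read as $\infty$ when $N=2$.

Replacing $q$ by $\max\{q,2\}$ preserves (A3), so we assume $q\ge2$. We put $V=W^{1,q}(\Omega)$ and write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(\Omega)$ and $L^\infty(\Omega)$.

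We use the following classical result; see Morrey [10] and Troianiello [13, Chapter 3].

**(R)** *Let $2\le r\le p$ and $0\le b\in L^\infty(\Omega)$. The map $z\mapsto a(z,\cdot)+\int_\Omega bz\,(\cdot)\,dx$ is an isomorphism from $W^{1,r}(\Omega)$ onto $W^{1,r'}(\Omega)'$.*

An unbounded $a_0$ is harmless here, since for these $r$ the zero order term is a compact perturbation and the map is injective. That (2.1) has a unique solution for each $u\in L^\infty(\Omega)$, so that (P) is meaningful, follows from the usual monotonicity and truncation argument (cf. [14, Chapter 4]) and (R). No further property of the map $u\mapsto y_u$ is assumed.

Set $G_j(u)=F_j(y_u)$ and $H(x,y,u,\varphi)=L(x,y,u)+\varphi f(x,y,u)$. We fix an admissible control $\bar u$ with state $\bar y$, multipliers $\bar\lambda_j\in\mathbb R$, and an adjoint state $\bar\varphi\in W^{1,\min\{s',p\}}(\Omega)\subset H^1(\Omega)\cap L^\infty(\Omega)$. A bar over $f$, $H$, or their derivatives means evaluation at $(x,\bar y(x),\bar u(x),\bar\varphi(x))$. We write $d=\bar H_u\in L^2(\Omega)$. The first order conditions are

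$$\bar\lambda_j\ge0\quad\text{and}\quad\bar\lambda_jG_j(\bar u)=0\qquad\text{for }j>n_e,\tag{2.2}$$

$$a(z,\bar\varphi)=\int_\Omega\bar H_yz\,dx+\sum_j\bar\lambda_jF_j'(\bar y)z\qquad\forall z\in W^{1,p}(\Omega),\tag{2.3}$$

$$d(x)\,(t-\bar u(x))\ge0\qquad\forall t\in[u_a(x),u_b(x)],\ \text{for a.e. }x\in\Omega.\tag{2.4}$$

In [4] it is assumed that $\bar u(x)$ minimizes the Hamiltonian over $[u_a(x),u_b(x)]$, which implies (2.4).

## 3. Second order expansion of the Lagrangian

Let $\mathcal L(u)=J(u)+\sum_j\bar\lambda_jG_j(u)$. Denote by $S$ the solution operator given by (R) for $b=-\bar f_y$ and $r=q$. Since $q'>2N/(N+2)$, the embedding $W^{1,q'}(\Omega)\subset L^2(\Omega)$ is compact. Therefore $S:L^2(\Omega)\to V$ is compact.

For $h\in L^2(\Omega)$ and $w\in V$ define

$$z_h=S(\bar f_uh),\qquad\ell_j(h)=F_j'(\bar y)z_h,\qquad Q(h)=B(z_h,h),$$

$$B(w,h)=\int_\Omega\big(\bar H_{uu}h^2+2\bar H_{yu}wh+\bar H_{yy}w^2\big)dx+\sum_j\bar\lambda_jF_j''(\bar y)(w,w).$$

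The second derivatives of $H$ that appear here are bounded, so $B$ is a continuous quadratic form on $V\times L^2(\Omega)$. By the compactness of $S$,

$$Q(h)=\int_\Omega\bar H_{uu}h^2\,dx+K(h),\quad\text{with $K$ sequentially weakly continuous on }L^2(\Omega).\tag{3.1}$$

Below, the symbols $o$ and $O$ refer to the limit $\|h\|_\infty\to0$, and $C$ denotes constants independent of $h$.

**LEMMA 3.1.** *Assume* (A1)–(A3) *and* (2.3). *Then, for $h\in L^\infty(\Omega)$,*

$$G_j(\bar u+h)=G_j(\bar u)+\ell_j(h)+o(\|h\|),\tag{3.2}$$

$$\mathcal L(\bar u+h)=\mathcal L(\bar u)+\int_\Omega d\,h\,dx+\tfrac12Q(h)+o(\|h\|^2).\tag{3.3}$$

*Proof.* Let $\|h\|_\infty\le1$, $u=\bar u+h$, $w=y_u-\bar y$, and $\xi=f(\cdot,y_u,u)-\bar f$. Subtracting the two state equations gives

$$a(w,\phi)=\int_\Omega\xi\phi\,dx\qquad\forall\phi\in W^{1,p'}(\Omega).\tag{3.4}$$

(i) *The increment $w$ is uniformly small.* By (R), the problem $Ae=1$, $\partial_{n_A}e=0$ has a solution $e\in W^{1,p}(\Omega)\subset L^\infty(\Omega)$. Testing with its negative part shows that $e\ge0$. Put

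$$M=\|f(\cdot,\bar y,u)-\bar f\|_\infty\le C\|h\|_\infty,\qquad\phi=(w-Me)^+.$$

Where $\phi>0$ we have $w>0$, and hence $\xi\le M$ because $f_y\le0$. Thus $a(\phi,\phi)=\int_\Omega(\xi-M)\phi\,dx\le0$, and $\phi=0$. The same argument applies to $-w$, so $\|w\|_\infty\le C\|h\|_\infty$.

(ii) *Linearization.* By (i) and Taylor's formula, $\xi=\bar f_yw+\bar f_uh+\rho$ with $|\rho|\le C\|h\|_\infty(|w|+|h|)$. By (3.4), $w-z_h=S\rho$. Since $\|z_h\|_V\le C\|h\|$, we obtain

$$\|w-z_h\|_V\le C\|h\|_\infty\big(\|w-z_h\|_V+\|h\|\big).$$

For small $\|h\|_\infty$ the first term on the right is absorbed, and

$$\|w-z_h\|_V=o(\|h\|),\qquad\|w\|_V=O(\|h\|).\tag{3.5}$$

Together with (A3), this gives (3.2).

(iii) *The increment of $\mathcal L$.* Take $\phi=\bar\varphi$ in (3.4) and $z=w$ in (2.3). The two expressions for $a(w,\bar\varphi)$, together with $L=H-\bar\varphi f$, give the identity

$$\begin{aligned}\mathcal L(u)-\mathcal L(\bar u)={}&\int_\Omega\big[H(x,\bar y+w,\bar u+h,\bar\varphi)-\bar H-\bar H_yw\big]dx\\&+\sum_j\bar\lambda_j\big[F_j(\bar y+w)-F_j(\bar y)-F_j'(\bar y)w\big].\end{aligned}\tag{3.6}$$

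Apply Taylor's formula to each bracket. By (i), (A1), and (A2), the remainder in the integrand is $o(1)(w^2+h^2)$, uniformly in $x$. By (A3) and (3.5), the other remainders are $o(\|h\|^2)$. Hence (3.6) equals

$$\int_\Omega d\,h\,dx+\tfrac12B(w,h)+o(\|h\|^2).$$

Finally, (3.5) and the continuity of $B$ give $B(w,h)=B(z_h,h)+o(\|h\|^2)$. $\square$

By the uniqueness of Taylor coefficients, $\ell_j(h)$ and $Q(h)$ are the quantities denoted by $G_j'(\bar u)h$ and $\frac{\partial^2\mathcal L}{\partial u^2}(\bar u,\bar\lambda)h^2$ in [4], extended by continuity to $L^2(\Omega)$.

## 4. Second order conditions involving the Hamiltonian

For $\tau\ge0$ let $\Omega^\tau=\{|d|>\tau\}$, and let $D=\{u_a<u_b\}$. Introduce the index sets

$$I_0=\{j:G_j(\bar u)=0\},\qquad I_1=\{j:j\le n_e\text{ or }\bar\lambda_j>0\},$$

so that $I_1\subset I_0$ by (2.2), and the closed convex cones

$$T=\{h\in L^2(\Omega):h\ge0\text{ a.e. on }\{\bar u=u_a\},\ h\le0\text{ a.e. on }\{\bar u=u_b\}\},$$

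$$C^\tau=\{h\in T:h=0\text{ a.e. on }\Omega^\tau,\ \ell_j(h)=0\text{ for }j\in I_1,\ \ell_j(h)\le0\text{ for }j\in I_0\setminus I_1\}.$$

The cone $C^\tau$ is $C^\tau_{\bar u,L^2(\Omega)}$ in the notation of [4], and $C^0$ is the critical cone. Our second order hypothesis is that, for some $\omega>0$ and $\tau>0$,

$$\bar H_{uu}\ge\omega\ \text{ a.e. in }D\setminus\Omega^\tau,\qquad Q(h)>0\quad\forall h\in C^0\setminus\{0\}.\tag{4.1}$$

Condition (4.11) of [4] imposes the first inequality on all of $\Omega\setminus\Omega^\tau$, so it implies (4.1).

With $m=\min\{|d|,1\}$, define the penalty

$$P(h)=\int_\Omega m\,h^2\,dx+\sum_{j\in I_1}\ell_j(h)^2+\sum_{j\in I_0\setminus I_1}\big(\ell_j(h)^+\big)^2.$$

It is nonnegative and positively homogeneous of degree two. It is convex and continuous on $L^2(\Omega)$, hence weakly lower semicontinuous. Directly from the definitions,

$$C^0=\{h\in T:P(h)=0\},\qquad P(h)\le\tau'\|h\|^2\quad\forall h\in C^{\tau'},\ \tau'\ge0.\tag{4.2}$$

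**LEMMA 4.1.** *Assume* (A1)–(A3) *and* (4.1). *Then there is $c>0$ such that*

$$Q(h)+cP(h)\ge\frac1c\|h\|^2\qquad\forall h\in T.\tag{4.3}$$

*Proof.* Since $\bar H_{uu}$ is bounded and $m\ge\min\{\tau,1\}$ on $\Omega^\tau$, there is $\kappa>0$ with $\bar H_{uu}+\kappa m\ge\omega$ a.e. in $D$. The elements of $T$ vanish outside $D$. By (3.1), the functional

$$R(h):=Q(h)+\kappa\int_\Omega m\,h^2\,dx-\omega\|h\|^2=\int_D(\bar H_{uu}+\kappa m-\omega)h^2\,dx+K(h)$$

is therefore sequentially weakly lower semicontinuous on $T$.

If (4.3) fails for every $c$, there are $h_k\in T$ with $\|h_k\|=1$ and $Q(h_k)+kP(h_k)<1/k$. Along a subsequence, $h_k\rightharpoonup h\in T$ with $\|h\|\le1$. The numbers $Q(h_k)$ are bounded, so $P(h_k)\to0$. Hence $P(h)=0$, that is, $h\in C^0$. For $k\ge\kappa$ we have $\omega+R(h_k)<1/k$, and in the limit

$$0\ge\omega+R(h)=Q(h)+\omega\big(1-\|h\|^2\big).$$

Both terms on the right are nonnegative. The first is positive if $h\ne0$, and the second is positive if $h=0$. This is a contradiction. $\square$

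The next result contains [4, Theorem 4.3].

**THEOREM 4.2.** *Assume* (A1)–(A3), *and let the admissible control $\bar u$ satisfy* (2.2)–(2.4) *and* (4.1). *Then there are $\alpha,\varepsilon>0$ such that*

$$J(u)\ge J(\bar u)+\alpha\|u-\bar u\|^2$$

*for all admissible $u$ with $\|u-\bar u\|_\infty\le\varepsilon$.*

*Proof.* Let $u=\bar u+h$ be admissible. Then $h\in T$, and $d\,h=|d||h|$ by (2.4). Put

$$\sigma=\int_\Omega|d||h|\,dx+\sum_{j>n_e}\bar\lambda_j|G_j(u)|\ge0.$$

Admissibility, (2.2), and (3.3) give

$$J(u)-J(\bar u)=\sigma+\tfrac12Q(h)+o(\|h\|^2).\tag{4.4}$$

We claim that

$$P(h)\le o(1)\big(\sigma+\|h\|^2\big).\tag{4.5}$$

The integral in $P(h)$ is at most $\|h\|_\infty\sigma$. For $j\in I_0$, (3.2) shows that $\ell_j(h)$ and $G_j(u)$ are $O(\|h\|)$ and differ by $o(\|h\|)$. Replacing $\ell_j(h)$ by $G_j(u)$ in the two sums therefore changes them by $o(\|h\|^2)$. Since $u$ is admissible, the only terms left after this replacement are those with $j>n_e$ and $\bar\lambda_j>0$. For these,

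$$G_j(u)^2\le|G_j(u)|\,\sigma/\bar\lambda_j=o(1)\,\sigma.$$

This proves (4.5). Inserting (4.3) and (4.5) into (4.4), we get

$$J(u)-J(\bar u)\ge\big(1-o(1)\big)\sigma+\Big(\frac1{2c}-o(1)\Big)\|h\|^2.$$

The conclusion follows with $\alpha=1/(4c)$ and $\varepsilon$ small enough. $\square$

For the equivalence we need the regularity assumption of [4]:

$$\begin{cases}\text{there are }\varepsilon_0>0\text{ and }\bar h_j\in L^\infty(\Omega),\ j\in I_0,\text{ vanishing outside}\\ \{u_a+\varepsilon_0\le\bar u\le u_b-\varepsilon_0\},\text{ such that }\ell_i(\bar h_j)=\delta_{ij}\text{ for }i,j\in I_0.\end{cases}\tag{4.6}$$

**THEOREM 4.3.** *Assume* (A1)–(A3), *and let the admissible control $\bar u$ satisfy* (2.2)–(2.4). *If* (4.1) *holds, then there are $\delta,\tau'>0$ such that*

$$Q(h)\ge\delta\|h\|^2\qquad\forall h\in C^{\tau'}.\tag{4.7}$$

*Conversely,* (4.6) *and* (4.7) *imply* (4.1) *with $\omega=\delta$ and $\tau=\tau'$.*

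*Proof.* If (4.1) holds, then (4.2) and (4.3) give (4.7) with $\tau'=1/(2c^2)$ and $\delta=1/(2c)$.

Now assume (4.6) and (4.7). The second part of (4.1) holds because $C^0\subset C^{\tau'}$. Suppose that $\bar H_{uu}\le\delta_0<\delta$ on a set $E\subset D\setminus\Omega^{\tau'}$ of positive measure. Choose measurable sets $E_k\subset E$ with $0<|E_k|\to0$, and put

$$v_k=\pm|E_k|^{-1/2}\chi_{E_k},\qquad h_k=v_k-\sum_{j\in I_0}\ell_j(v_k)\bar h_j,$$

with the plus sign where $\bar u<u_b$ and the minus sign elsewhere. Then $v_k\in T$, $\|v_k\|=1$, and $v_k\rightharpoonup0$. Consequently $\|h_k-v_k\|\to0$.

By (4.6), $\ell_j(h_k)=0$ for all $j\in I_0$. Moreover, $h_k$ differs from $v_k$ only where $u_a<\bar u<u_b$. There no sign is prescribed, and $d=0$ by (2.4). Thus $h_k\in C^{\tau'}$. Using (4.7) and (3.1), we find

$$\delta\le\liminf_{k\to\infty}Q(h_k)=\liminf_{k\to\infty}Q(v_k)=\liminf_{k\to\infty}\int_\Omega\bar H_{uu}v_k^2\,dx\le\delta_0,$$

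which is impossible. Hence $\bar H_{uu}\ge\delta$ a.e. in $D\setminus\Omega^{\tau'}$. $\square$

*Remark* 4.4. When $u_a<u_b$ a.e., Theorem 4.3 contains [4, Theorem 4.4]. That statement allows $u_a=u_b$ on a set of positive measure and has $\Omega$ in place of $D$, and in this generality its implication (1) $\Rightarrow$ (2) is false. For example, take $u_a=u_b=0$, $f=L=0$, and no state constraints. Then $T=\{0\}$, so (4.6) and (4.7) hold trivially, while $d=\bar H_{uu}=0$ in $\Omega$. The restriction to $D$ is therefore necessary in the converse. In Theorem 4.2 it only weakens the hypothesis.

## REFERENCES

[1] T. Bayen, J. F. Bonnans, and F. J. Silva, *Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations*, Trans. Amer. Math. Soc., 366 (2014), pp. 2063–2087.

[2] J. F. Bonnans and H. Zidani, *Optimal control problems with partially polyhedric constraints*, SIAM J. Control Optim., 37 (1999), pp. 1726–1741.

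[3] E. Casas, J. C. de los Reyes, and F. Tröltzsch, *Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints*, SIAM J. Optim., 19 (2008), pp. 616–643.

[4] E. Casas and M. Mateos, *Second order optimality conditions for semilinear elliptic control problems with finitely many state constraints*, SIAM J. Control Optim., 40 (2002), pp. 1431–1454.

[5] E. Casas and F. Tröltzsch, *Second-order necessary and sufficient optimality conditions for optimization problems and applications to control theory*, SIAM J. Optim., 13 (2002), pp. 406–431.

[6] E. Casas and F. Tröltzsch, *Second order analysis for optimal control problems: Improving results expected from abstract theory*, SIAM J. Optim., 22 (2012), pp. 261–279.

[7] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.

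[8] P. Finsler, *Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen*, Comment. Math. Helv., 9 (1936/37), pp. 188–192.

[9] M. R. Hestenes, *Applications of the theory of quadratic forms in Hilbert space to the calculus of variations*, Pacific J. Math., 1 (1951), pp. 525–581.

[10] C. B. Morrey, Jr., *Multiple Integrals in the Calculus of Variations*, Springer-Verlag, New York, 1966.

[11] N. P. Osmolovskii, *A second-order sufficient condition for a weak local minimum in an optimal control problem with an inequality control constraint*, Control Cybernet., 51 (2022), doi:10.2478/candc-2022-0012.

[12] L. I. Rozonoer, *L. S. Pontryagin's maximum principle in the theory of optimum systems I*, Automat. Remote Control, 20 (1959), pp. 1288–1302.

[13] G. M. Troianiello, *Elliptic Differential Equations and Obstacle Problems*, Plenum Press, New York, 1987.

[14] F. Tröltzsch, *Optimal Control of Partial Differential Equations: Theory, Methods and Applications*, AMS, Providence, RI, 2010.

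[15] B. Vexler, *Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations*, preprint, arXiv:2611.36641, 2026.

[16] G. Wachsmuth, *No-gap second-order conditions under $n$-polyhedric constraints and finitely many nonlinear constraints*, preprint, arXiv:1902.07750, 2019.
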